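\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{The values of the Kullback--Leibler divergence between quantum distributions, and their gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum distribution places $M$ units of probability $1/M$ in $n$ non-empty cells. The largest Kullback--Leibler divergence from such a distribution is known, and it defines a normalized divergence in $[0,1]$. This work describes the values between the two ends. Although probabilities move in steps of $1/M$, the divergence fills the interior of its range up to stretched-exponentially small gaps. This holds even when the first distribution is fixed arbitrarily, provided that its probabilities are at most $M^{-c}$. When both distributions vary and $n=M^{\theta}$ with $0<\theta\le1/3$, the largest gap is $\exp(-n^{1+o(1)})$. The number of values is also determined: for $M^{3/4}\le n\le M/2$, its logarithm is asymptotic to $\sqrt{(M-n)\log M}$. The main tool is an elementary construction of small sums of logarithms at every scale. It also reduces the Berend--Harmse bound for the relative gaps between middle divisors of $L!$ from $\exp(-c\log^2L)$ to $\exp(-L^{1/3-o(1)})$.
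\end{abstract}

\section{Introduction}

The Kullback--Leibler divergence (KL), or entropic divergence \cite{KL}, is usually computed from counts. Its arguments are then made of multiples of a unit $1/M$. Bonnici \cite{Bonnici} calls such a distribution a \emph{quantum distribution} when none of its $n$ cells is empty. For each $P$, he finds the quantum distribution $U$ that maximizes $KL(P\|U)$, and he divides by this maximum to obtain a normalized divergence $KN$.

This identifies the two ends of the range. For a measure that is used to compare and rank, it matters as much what lies between them. How many values can be produced? Do they fill the range, or do they gather in clusters separated by empty intervals? In \cite{Bonnici} these questions are examined by experiment. For $M=15$ and $n=5$, the generalized Jaccard distance takes only 11 values, while consecutive values of $KN$ are on average $0.00004$ apart. It is suggested there that the divergence does not form clusters.

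Little has been proved in this direction. Moon and Rosenberg \cite{MR} show that the number of entropies of the partitions of $M$ grows faster than every polynomial. Andrews, Knopfmacher and Zimmermann \cite{AKZ} study the analogous count for multinomial coefficients. A large number of values, however, does not exclude large gaps, and no bound on the gaps seems to have been published. The closest results are in number theory, where explicit polynomial identities are used to produce nearly equal products of small integers \cite{FL,BH}. With integers up to $y$, the precision reached in \cite{BH} is $\exp(-c\log^2y)$.

The present work proves the absence of clusters at a much finer scale. There are three main results, in which the ends of the range are excluded when gaps are measured.
\begin{itemize}
\item For every $P$ whose probabilities are at most $M^{-c}$, with $n\le M/2$, the values $KN(P\|Q)$ leave no gap longer than $\exp(-M^{c'})$, where $c'>0$ depends only on $c$ (Theorem \ref{thm:fixed}).
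\item When both distributions vary and $\log^7M\le n\le M/2$, the largest gap $g$ of either $KL$ or $KN$ satisfies
\[
M^{-2n}\le g\le 2^{-\min(n,M^{1/3})/\log^5M}.
\]
Thus $\log(1/g)$ is determined, up to powers of $\log M$, for all $n\le M^{1/3}$ in this range. The same holds for the divergence from the uniform distribution, with $1/5$ in place of $1/3$ (Theorem \ref{thm:gap}).
\item For $M^{3/4}\le n\le M/2$, the logarithm of the number of values is determined asymptotically in all three cases (Theorem \ref{thm:count}).
\end{itemize}

The upper bounds on the gaps rest on Proposition \ref{prop:scale}, which reaches every scale $2^{-k}$ with integers up to $k^{2+o(1)}$. Sums of logarithms can also be approached through the zeta function. A zero-free half-plane $\Re s>1-\delta$ gives cancellation in $\sum p^{it}$, for large $t\le 2^k$, once the primes $p$ run up to $k^{1/\delta+o(1)}$. The value $\delta=1/8$ has recently been announced \cite{OpenAI}, and the exponent $2$ corresponds to the Riemann hypothesis. The argument given here uses no information on zeros. It also applies to $x\log x$, for which that multiplicative structure is absent.

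\section{Quantum distributions and their outcomes}

All logarithms are natural unless a base is shown. Changing the base rescales $KL$ and leaves $KN$ unchanged. Throughout, $2\le n\le M/2$ and $N=M-n$. Implied constants are absolute, and limits are uniform in $n$ as $M\to\infty$.

\begin{definition}[Quantum distribution]
The set $\mathbb Q_{M,n}$ consists of the distributions $P=(a_1,\dots,a_n)/M$ in which the $a_i$ are positive integers with sum $M$. The $a_i$ are the \emph{multiplicities} of $P$. Those of a second distribution $Q$ are written $b_i$.
\end{definition}

By \cite{Bonnici}, $KL(P\|Q)$ is maximized over $\mathbb Q_{M,n}$ by the distribution $U$ with multiplicity $N+1$ in a lightest cell of $P$ and $1$ elsewhere. The normalized divergence is $KN(P\|Q)=KL(P\|Q)/KL(P\|U)$. If $E$ denotes the uniform distribution on the $n$ cells, then
\begin{align}
M\,KL(P\|Q)&=\sum a_i\log a_i-\sum a_i\log b_i,\label{eq:KL}\\
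M\,KL(P\|U)&=\sum a_i\log a_i-(\min a_i)\log(N+1),\label{eq:U}\\
M\,KL(P\|E)&=\sum a_i\log a_i-M\log(M/n).\label{eq:E}
\end{align}

\begin{definition}[Outcomes]
The sets $\mathcal V_{KL}$, $\mathcal V_{KN}$ and $\mathcal V_E$ consist of the values of $KL(P\|Q)$, $KN(P\|Q)$ and $KL(P\|E)$, respectively, for $P,Q\in\mathbb Q_{M,n}$. For a given $P$, the set $\mathcal V_P$ consists of the values of $KN(P\|Q)$.
\end{definition}

By convexity, $\sum a_i\log a_i\le(N+1)\log(N+1)$, with equality for the multiplicities $(N+1,1,\dots,1)$. In particular, $\max\mathcal V_{KL}=(N/M)\log(N+1)$.

\begin{definition}[Gap]
Fix $\varepsilon\in(0,1/2)$. The \emph{bulk} of a finite set $\mathcal V$ is obtained from $[\min\mathcal V,\max\mathcal V]$ by removing a fraction $\varepsilon$ of its length at each end. The \emph{gap} $g(\mathcal V)$ is the greatest length of an open subinterval of the bulk that contains no point of $\mathcal V$.
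\end{definition}

Statements on gaps are made for $M$ sufficiently large in terms of $\varepsilon$.

\begin{remark}
The ends must be removed: by Pinsker's inequality, $\mathcal V_{KL}$ has no point in $(0,2/M^2)$. For the Jaccard distance, removing them does not help. That distance depends only on the integer $\sum\min(a_i,b_i)\in[n,M]$, so it has at most $N+1$ outcomes. This is the number 11 observed in \cite{Bonnici}.
\end{remark}

The outcomes are counted first, since their number limits how small the gaps can be.

\begin{theorem}\label{thm:count}
For $M^{3/4}\le n\le M/2$,
\[
\log|\mathcal V_{KL}|\sim\log|\mathcal V_{KN}|\sim\sqrt{N\log N},
\qquad
\log|\mathcal V_E|\sim\frac{2\pi}{\sqrt3}\sqrt{\frac{N}{\log N}}.
\]
The upper bounds hold for all $2\le n\le M/2$.
\end{theorem}

\begin{proof}
Put $Z=\prod b_i^{a_i}$. Once the multiset of the $a_i$ is fixed, the numbers $KL(P\|Q)$, $KN(P\|Q)$ and $Z$ determine one another, by \eqref{eq:KL} and \eqref{eq:U}. There are $e^{O(\sqrt M)}$ partitions of integers up to $M$. Hence, for the first statement, it is enough to count the values of $Z$.

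Let $p_1<p_2<\cdots$ be the primes, and let $s$ be maximal with $\sum_{i\le s}(p_i-1)\le N$. The prime number theorem gives $s\sim2\sqrt{N/\log N}$. The set $S$ of primes dividing $Z$ satisfies
\[
\sum_{p\in S}(p-1)\le\sum_i(b_i-1)=N.
\]
Thus $|S|\le s$, and there are $e^{O(\sqrt M)}$ choices of $S$. The exponents in $Z$ have sum at most $M\log_2M$, so they can be chosen in at most
\[
\binom{\lfloor M\log_2M\rfloor+s}{s}=\exp\big((1+o(1))\sqrt{N\log N}\big)
\]
ways. Conversely, take
\[
b=(p_1,\dots,p_s,1,\dots,1,*),\qquad a=(a_1,\dots,a_s,*,1,\dots,1),
\]
where $1\le a_i\le N/s$ for $i\le s$ and each star completes the sum to $M$. This gives $\lfloor N/s\rfloor^s$ distinct values of $Z$, which matches the upper bound.

By \eqref{eq:E}, $|\mathcal V_E|$ is the number of values of $W=\prod a_i^{a_i}$. Let $\Pi(x)$ count the multisets of primes with sum at most $x$. Hardy and Ramanujan \cite{HR} proved that $\log\Pi(x)\sim(2\pi/\sqrt3)\sqrt{x/\log x}$.

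Put $z=M^{1/3}$. Fewer than $z$ multiplicities exceed $z^2$. List them, and let $W'$ be the contribution of the others to $W$. This list, together with the exponents in $W'$ of the primes $p\le z$, can be chosen in $M^{O(z)}$ ways. An integer up to $z^2$ has at most one prime factor above $z$, counted with multiplicity. So the exponent in $W'$ of a prime $p>z$ is the sum of the remaining $a_i$ that are divisible by $p$. It therefore has the form $pm_p$, and
\[
\sum_{p>z}pm_p\le\sum_{a_i>z}a_i\le N+M/z.
\]
It follows that $|\mathcal V_E|\le M^{O(z)}\Pi(N+M^{2/3})$.

Conversely, at least $\Pi(N)M^{-O(z)}$ multisets of primes above $z$ have sum at most $N$. Each has at most $M^{2/3}<n-1$ elements. Extend it by ones to $n-1$ cells, and put the rest of the quantity in the last cell. The value of $W$ and the last multiplicity determine the multiset. Hence $|\mathcal V_E|\ge\Pi(N)M^{-O(z)}$.
\end{proof}

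\begin{remark}
If the number of cells is free, the last two paragraphs apply with $M$ in place of $N$. Thus the sequence of Moon and Rosenberg is $\exp\big((2\pi/\sqrt3+o(1))\sqrt{M/\log M}\big)$. The lower bound by partitions into primes was already known \cite{MR,OEIS}.
\end{remark}

\section{Small differences at every scale}

From here on, $\varphi(x)$ is either $\log x$ or $x\log x$. The first function governs changes of $Q$, and the second governs changes of $P$. For a multiset $A$ of positive integers, put $\Phi(A)=\sum_{a\in A}\varphi(a)$. The aim is to change $\Phi$ by a prescribed small amount, while preserving both the number of cells and the distributed quantity.

A special case shows the idea. For $\varphi=\log$, replacing $\{x,x+3\}$ by $\{x+1,x+2\}$ changes $\Phi$ by
\[
\log\Big(1+\frac{2}{x^2+3x}\Big).
\]
As $x$ runs up to $y$, this difference visits every scale down to about $y^{-2}$. A longer pattern decays faster, but two difficulties appear. Its difference could be too small for every usable $x$, or it could jump over the required scale between two usable values of $x$. The next proof excludes both events.

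Two classical facts are used. Markov's inequality states that a polynomial $T$ of degree at most $k$ satisfies $\max|T'|\le(2k^2/\lambda)\max|T|$ on any interval of length $\lambda$. The Chebyshev polynomial $C_d$ is bounded by $1$ on $[-1,1]$, its coefficients have absolute sum at most $3^d$, and $C_d(1+s)\ge\frac12(1+\sqrt{2s})^d$ for $s\ge0$. Step 1 below is the standard pigeonhole argument for equal power sums \cite{BP}. The use of Chebyshev polynomials to isolate a first coefficient, in Step 3, is adapted from \cite{BEK}.

\begin{proposition}\label{prop:scale}
There is an integer $k_0$ with the following property. For every integer $k\ge k_0$ there are disjoint sets $X^+,X^-$ of positive integers up to $y=\lfloor k^2\log^9k\rfloor$, with the same cardinality and the same sum, such that
\[
2^{-k-1}\le\Phi(X^+)-\Phi(X^-)\le2^{-k}.
\]
\end{proposition}

\begin{proof}
Put
\[
D=\lceil k^2\log^2k\rceil,\qquad x_0=k^2/\log^6k,\qquad q=\lceil40\log^6k\rceil.
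\]
Let $\delta=2^{-k}$ if $\varphi(x)=\log x$, and $\delta=2^{-k}/q$ otherwise. For large $k$, $3D^24^{-k}\le\delta/10$.

\emph{Step 1: a pattern that is small for large $x$.}
A subset of $\{0,\dots,D\}$ has power sums of degrees $0,\dots,k$. This vector takes at most $\exp(O(k^2\log k))<2^{D+1}$ values, so two subsets share it. Their difference gives $c_0,\dots,c_D\in\{0,\pm1\}$, not all zero, with
\begin{equation}\label{eq:moments}
\sum_jc_j\,p(j)=0\quad\text{for every polynomial $p$ of degree at most $k$.}
\end{equation}
This property is preserved by shifting the indices, so it can be assumed that $c_0\ne0$. Define
\[
f(x)=\sum_{j=0}^Dc_j\varphi(x+j).
\]
For $x\ge4D$, expand $\varphi(x+j)$ in powers of $j$. The terms of degree at most $k$ cancel in $f$, and the term of degree $\ell>k$ has modulus at most $x(j/x)^\ell$. Therefore
\begin{equation}\label{eq:far}
|f(x)|\le3D^24^{-k}<\delta\qquad(x\ge4D).
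\end{equation}

\emph{Step 2: consequences of smallness on a half-line.}
Suppose that $1\le x\le4D$ and that $|f|\le\delta$ on $[x,\infty)$. Put
\[
\theta_j=\frac{x}{x+j},\qquad S_\ell=\sum_jc_j\theta_j^\ell.
\]
Since $x(1+w)+j=(x+j)(1+\theta_jw)$, the coefficient of $w^\ell$ in $f(x(1+w))$ is
\[
\pm\frac{S_\ell}{\ell}\quad(\ell\ge1)
\qquad\text{or}\qquad
\pm\frac{xS_{\ell-1}}{\ell(\ell-1)}\quad(\ell\ge2),
\]
for $\log x$ and $x\log x$ respectively. These coefficients are at most $8D^2$ in modulus. So the Taylor polynomial $T$ of degree $k$ satisfies
\begin{equation}\label{eq:taylor}
|f(x(1+w))-T(w)|\le3D^24^{-k}\le\delta/10\qquad(0\le w\le1/4).
\end{equation}
In particular $|T|\le2\delta$ on $[0,1/4]$. Repeated use of Markov's inequality gives
\begin{equation}\label{eq:markov}
|T^{(\ell)}(w)|\le2\delta(8k^2)^\ell\qquad(0\le w\le1/4).
\end{equation}
In the first case $|T^{(\ell)}(0)|=(\ell-1)!\,|S_\ell|$, and in the second $|T^{(\ell+1)}(0)|=x(\ell-1)!\,|S_\ell|$. In both cases,
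\begin{equation}\label{eq:S}
|S_\ell|\le2\delta(8k^2)^{\ell+1}\qquad(1\le\ell<k).
\end{equation}

\emph{Step 3: the pattern is not small on all of $[x_0,\infty)$.}
Suppose that $|f|\le\delta$ there, and apply Step 2 with $x=x_0$. Let
\[
d=\lfloor k/\log^{3/2}k\rfloor,\qquad R(\theta)=\theta\,C_d\big((1+1/x_0)\theta\big).
\]
For $j\ge1$, $(1+1/x_0)\theta_j\le1$, and so $|R(\theta_j)|\le1$. On the other hand, $\theta_0=1$ and $d/\sqrt{x_0}\sim\log^{3/2}k$, so
\[
R(\theta_0)\ge\tfrac12\big(1+\sqrt{2/x_0}\big)^d>D+1.
\]
Hence $|\sum_jc_jR(\theta_j)|>1$. But $R$ has degree $d+1$, no constant term, and coefficients of absolute sum at most $6^d$. Since $d\log k=o(k)$, \eqref{eq:S} gives
\[
\Big|\sum_jc_jR(\theta_j)\Big|\le6^d\cdot2\delta(8k^2)^{d+2}\le2^{-k+o(k)},
\]
a contradiction.

\emph{Step 4: the last crossing is slow.}
By Step 3 and \eqref{eq:far}, there is a largest $x^*\ge x_0$ with $|f(x^*)|=\delta$. Moreover, $x^*\le4D$ and $|f|\le\delta$ on $[x^*,\infty)$. Apply Step 2 at $x^*$. For $0\le w\le1/(40k^2)$, \eqref{eq:taylor} and \eqref{eq:markov} give
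\[
\delta\ge|f(x^*(1+w))|\ge\delta-16k^2\delta w-\delta/10\ge\delta/2.
\]
The points $x^*(1+w)$ form an interval of length at least $x_0/(40k^2)\ge1/q$. It therefore contains a fraction $r/q$ with $r$ a positive integer.

Let $X^\pm=\{r+qj:c_j=\pm1\}$. These integers are at most $6qD\le y$. By \eqref{eq:moments}, the two sets have the same cardinality and sum, and $\Phi(X^+)-\Phi(X^-)$ equals $f(r/q)$ in the first case and $qf(r/q)$ in the second. Exchanging the sets if necessary completes the proof.
\end{proof}

Differences at all scales can be combined like binary digits.

\begin{proposition}\label{prop:digits}
For $k\ge k_0$ there are multisets $A_t$, $0\le t\le k$, of integers in $[1,y]$, all with the same cardinality $O(ky)$ and the same sum, such that
\[
|\Phi(A_t)-\Phi(A_0)-t|\le2^{-k}.
\]
Each $A_t$ is formed by choosing one set from each of $O(k)$ fixed pairs $(X^+,X^-)$ of disjoint subsets of $[1,y]$.
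\end{proposition}

\begin{proof}
Take $2^{k_0+1}k$ copies of the pair for the scale $k_0$, and two copies of the pair for each scale $i$ with $k_0<i\le k$. Form $A_0$ by choosing $X^-$ in every pair. Start with remainder $t$. For $i=k_0,\dots,k$ in turn, while the remainder exceeds $2^{-i}$, switch one pair of scale $i$ to $X^+$ and subtract its difference. The remainder stays non-negative, and each switch lowers it by at least $2^{-i-1}$. Thus the available copies suffice, and the final remainder is at most $2^{-k}$.
\end{proof}

\section{Gaps of the entropic divergence}

The multisets $A_t$ occupy about $k^3$ cells to obtain $k$ binary digits. Counting suggests that about $k$ cells should be enough. The reduction is made by forcing most repetition numbers to be even and then halving them. The exchange step is a variant of that of Eisenbrand and Shmonin \cite{ES}.

\begin{proposition}\label{prop:compress}
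Let $k$ be large and $H=\lfloor4\log_2k\rfloor$. For every $t\in[0,k]$ there are sets $B_0,\dots,B_H$ of integers in $[1,y]$, each with at most $2k$ elements, such that
\[
\sum_h2^h|B_h|=|A_0|,\qquad\sum_h2^h\sum_{b\in B_h}b=\sum_{a\in A_0}a,
\]
and
\[
\Big|\sum_h2^h\Phi(B_h)-\Phi(A_0)-t\Big|\le2^{1-k}.
\]
\end{proposition}

\begin{proof}
Put $\eta=2^{-k}k^{-5}$. Given $2k$ distinct integers in $[1,y]$, classify their $4^k$ subsets by cardinality, sum and $\lfloor\Phi/\eta\rfloor$. There are only $2^kk^{O(1)}$ classes. After removing an intersection, this gives two disjoint non-empty subsets $I,J$ with the same cardinality and sum, and with $|\Phi(I)-\Phi(J)|\le\eta$.

Start from $A_t$, which has at most $k^4$ elements. If more than $2k$ integers occur an odd number of times, find $I,J$ among them. Remove one copy of each element of $I$ and add one copy of each element of $J$. All these integers now occur an even number of times. Repeat until at most $2k$ integers occur an odd number of times, and let $B_0$ be their set. Remove one copy of each, halve all the repetition numbers, and continue in the same way to define $B_1,B_2,\dots$.

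At stage $h$ the multiset has at most $k^4/2^h$ elements, so nothing is left after stage $H$. Stage $h$ makes at most $k^4/2^h$ exchanges, each of which alters the weighted sum of $\Phi$ by at most $2^h\eta$. The total error is at most $(H+1)k^4\eta\le2^{-k}$. The weighted cardinality and sum never change.
\end{proof}

The proof of the next theorem reserves a small block of cells for fine adjustments. The other cells bring the divergence close to the target, and the block removes the remaining difference.

\begin{theorem}\label{thm:gap}
Let $\log^7M\le n\le M/2$. Put $\gamma=1/3$ if $\mathcal V$ is $\mathcal V_{KL}$ or $\mathcal V_{KN}$, and $\gamma=1/5$ if $\mathcal V=\mathcal V_E$. Then
\[
M^{-2n}\le g(\mathcal V)\le2^{-\min(n,M^\gamma)/\log^5M}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor\min(n,M^\gamma)/\log^5M\rfloor$, so that $k\ge4\log M$. For the upper bound, it suffices to find an outcome within $2^{1-k}/M$ of each point $\tau$ of the bulk.

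\emph{The block for $KL$ and $KN$.}
Take $\varphi=\log$. For each $h\le H$, reserve $\min(2k,\lfloor|A_0|/2^h\rfloor)$ cells with $a_i=2^h$. Given $t\in[0,k]$, use the elements of $B_h$ as the $b_i$ of these cells, and put $b_i=1$ in those left over. On these cells,
\[
\sum a_i\log b_i=\sum_h2^h\Phi(B_h).
\]
The $b_i$ have a sum $\sigma(t)$ that is at most $\sigma=2k(H+1)y$.

To make this sum independent of $t$, add two cells with $a_i=1$ for each integer $0\le h\le\log_2\sigma$. Their $b_i$ are either
\[
(2^h+1,\ 2)\qquad\text{or}\qquad(2^{h+1}+2,\ 1).
\]
The two choices have the same product, and their sums differ by $2^h$. Use the second one at the non-zero binary digits of $\sigma-\sigma(t)$.

The resulting block has $O(k\log M)=o(n)$ cells. Its $a_i$, and the sum of its $b_i$, do not depend on $t$. Both distributions place a quantity $O(ky\log M)=O(M/\log^5M)$ in it. On the block, $\sum a_i\log b_i$ is within $2^{1-k}$ of $\Lambda+t$, for a constant $\Lambda=o(M)$.

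\emph{Reaching the target for $KL$ and $KN$.}
Put $a_i=b_i=1$ in all the other cells except two. The quantities left for these two cells, $M_P$ and $M_Q$, are both $N+O(M/\log^5M)$. Give them the multiplicities $(x,M_P-x)$ in $P$ and $(1,M_Q-1)$ in $Q$, where $1\le x<M_P$. Then
\[
|M\,KL(P\|Q)-(F(x)-t)|\le2^{1-k},
\]
where, for a constant $\Lambda'=o(M)$,
\[
F(x)=\Lambda'+x\log x+(M_P-x)\log\frac{M_P-x}{M_Q-1}.
\]
Thus $F(1)=o(M)$ and $F(M_P-1)=N\log N+o(M)$. The normalizer $G(x)=M\,KL(P\|U)$ does not depend on $t$. Since $\min a_i=1$, \eqref{eq:U} gives $G(x)=N\log N+O(M)$.

Let $Y(x)=M\tau$ for $KL$, and $Y(x)=\tau G(x)$ for $KN$. The function $F-Y$ is negative at $x=1$ and positive at $x=M_P-1$. It changes by at most $4\log M$ when $x$ increases by one. So $t=F(x)-Y(x)$ lies in $[0,k]$ for some $x$. With this choice,
\[
|M\,KL(P\|Q)-Y(x)|\le2^{1-k}.
\]
Dividing by $M$, or by $G(x)\ge M$, gives the required outcome.

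\emph{The block for $\mathcal V_E$.}
Take $\varphi(x)=x\log x$, and let $\mu=O(ky^2)$ be the sum of $A_0$. Given $t$, create a cell of multiplicity $2^hb$ for each $h$ and each $b\in B_h$. These cells hold the quantity $\mu$, and their number $\nu(t)$ is at most $\nu=2k(H+1)$. Since $\varphi(2^hb)=2^h\varphi(b)+h2^hb\log2$, their contribution to $\sum a_i\log a_i$ is
\[
\sum_h2^h\Phi(B_h)+2e(t)\log2,
\]
for an integer $e(t)\in[0,H\mu]$.

Two exact corrections are made. First, for each integer $0\le h\le\log_2(H\mu)$, add three cells holding either $2^h(2,2,2)$ or $2^h(4,1,1)$. The quantities agree, and the second contribution is larger by $2^{h+1}\log2$. Using it at the non-zero binary digits of $H\mu-e(t)$ removes the dependence on $e(t)$.

Second, add $\nu$ groups of cells, each equal to $(2,2,2,2)$ or $(4,1,1,1,1)$. Both kinds hold the quantity $8$ and contribute $8\log2$. Using $\nu-\nu(t)$ groups of the second kind makes the number of cells constant.

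The block now has a fixed number $o(n)$ of cells and a fixed quantity $O(H\mu)=O(M/\log^6M)$. Its contribution is within $2^{1-k}$ of $\Lambda+t$, for a new constant $\Lambda$.

\emph{Reaching the target for $\mathcal V_E$.}
Spread the remaining quantity as evenly as possible over the other cells. These cells then have $nP_i\le3$, so $KL(P\|E)\le\log3+o(1)$. Move one unit at a time into a single cell, until all the other cells outside the block hold one unit. By \eqref{eq:E}, the divergence is then $\max\mathcal V_E-o(1)$. The distribution $(N+1,1,\dots,1)/M$ has entropy at most $\log2+\frac12\log n$, so $\max\mathcal V_E\ge\frac12\log n-\log2\to\infty$. The path therefore crosses the whole bulk.

Let $F$ be the right side of \eqref{eq:E} with the contribution of the block replaced by $\Lambda$. Each move changes $F$ by at most $2\log M$. At some point of the path, $t=M\tau-F$ thus lies in $[0,k]$, and the block for this $t$ gives the required outcome.

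\emph{The lower bound.}
Each of the three sets has at most $M^{2n-2}$ points, and its bulk has length at least $1-2\varepsilon$. Hence $g(\mathcal V)\ge(1-2\varepsilon)/(|\mathcal V|+1)\ge M^{-2n}$.
\end{proof}

\begin{remark}
For $n=M^{\theta+o(1)}$ with $0<\theta\le\gamma$, the theorem gives $g(\mathcal V)=\exp(-n^{1+o(1)})$. For $n\ge M^\gamma$, it combines with Theorem \ref{thm:count} to give
\[
\exp(-M^{1/2+o(1)})\le g(\mathcal V)\le\exp(-M^{\gamma-o(1)}).
\]
\end{remark}

\section{Outcome spread from a given distribution}

The previous proof chooses $P$ in a special form. The normalization of \cite{Bonnici}, however, is made separately for each $P$, and in applications $P$ is given by the data. It is now shown that the range is filled for every $P$ without heavy cells.

An arbitrary $P$ may have no two equal multiplicities, whereas Proposition \ref{prop:digits} requires equal weights. Groups of cells with equal total weight are therefore used instead of single cells. As in \cite{ErSa}, they are found by the sunflower lemma of Erd\H os and Rado \cite{ER}: among more than $r!(p-1)^r$ distinct sets of size $r$, there are $p$ whose pairwise intersections all coincide.

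\begin{theorem}\label{thm:fixed}
Let $m\ge\log^{16}M$, and let $P\in\mathbb Q_{M,n}$ satisfy $\max_iP_i\le1/m$. Then
\[
g(\mathcal V_P)\le2^{-\min(m^{1/3},M^{1/5})/\log^5M}.
\]
\end{theorem}

\begin{proof}
Note that $m\le n$. Let $k=\lfloor\min(m^{1/3},M^{1/5})/\log^5M\rfloor$, which tends to infinity. Take the multisets $A_t$ for $\varphi=\log$, and put $p=|A_0|=O(m/\log^6M)$.

Reserve the $m'=\lfloor m/\log^2M\rfloor$ heaviest cells of $P$. Their multiplicities have a sum $\alpha\le M/\log^2M$. Let $r=\lceil\log_2M\rceil$. At least
\[
\frac1M\binom{m'}r\ge\Big(\frac{m'}{2r}\Big)^r>r!\,(p-1)^r
\]
sets of $r$ reserved cells have the same total multiplicity, since $2r^2p\le m'$. Apply the sunflower lemma and remove the common intersection. This leaves $p$ disjoint non-empty groups with the same size and the same total multiplicity $w$. Every cell that is not reserved has $a_i\le w$, and $w\le\alpha$.

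Assign one element of $A_t$ to each group, and use it as $b_i$ in all the cells of that group. Put $b_i=1$ in the other reserved cells. On the reserved cells, $\sum a_i\log b_i=w\Phi(A_t)$. Their $b_i$ have a sum $\beta$ that is independent of $t$, and $\beta\le m'+O(rky^2)=o(M)$.

Put $G=M\,KL(P\|U)$. By \eqref{eq:U} and convexity,
\[
G\ge M\log(M/n)-(M/m)\log M\ge M/2.
\]
Keeping $t=0$, consider two arrangements of the remaining $M-\beta$ units of $Q$ in the other cells.

For the first, start from $b_i=a_i$. If $\beta\le\alpha$, add the missing units anywhere, which can only lower \eqref{eq:KL}. Otherwise remove $\beta-\alpha$ units while keeping $b_i\ge a_i/2$. This is possible because $\sum\lfloor a_i/2\rfloor\ge(N-\alpha)/2$ over these cells. Each removal raises \eqref{eq:KL} by at most $2$. In either case,
\[
M\,KL(P\|Q)\le\alpha\log M+2\beta=o(M).
\]
For the second arrangement, put $b_i=1$ in all but one of these cells. Then, over all the cells, $\sum a_i\log b_i\le(\alpha+M/m)\log M=o(M)$. Hence $M\,KL(P\|Q)\ge G-o(M)$.

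Pass from the first arrangement to the second by moving one unit at a time. A move changes two terms of \eqref{eq:KL} in opposite directions, each by at most $w\log2$. So, for every $\tau\in[\varepsilon,1-\varepsilon]$, some arrangement on the path has
\[
M\,KL(P\|Q)=\tau G+wt\qquad\text{with }0\le t\le1.
\]
Replacing $A_0$ by $A_t$ gives $|KN(P\|Q)-\tau|\le w2^{-k}/G=o(2^{-k})$, which proves the bound.
\end{proof}

\begin{remark}
Some condition on $P$ is needed. Let $P=(N+1,1,\dots,1)/M$ with $n\le\sqrt M$. Then $M\,KL(P\|Q)$ is within $n\log M$ of $(N+1)\log((N+1)/b_1)$. Consecutive values of $b_1$ near $M^{1/4}$ therefore give separate clusters, and $\mathcal V_P$ has gaps of order at least $M^{-1/4}/\log M$ near $3/4$.
\end{remark}

\section{Relation with factorials and multinomial coefficients}

Berend and Harmse \cite{BH} proved that, for large $L$, every $x$ between $\sqrt{(L-1)!}$ and $\sqrt{L!}$ is approximated by a divisor of $L!$ with relative error at most $L^{-(1/2+o(1))\log_2L}$. Their estimate is still the one used in recent work \cite{Hughes}. Proposition \ref{prop:digits} gives a stretched-exponential bound, in a wider range.

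\begin{proposition}
For large $L$ and every real $x\in[e^L,L!/e^L]$, there is a divisor $d$ of $L!$ with
\[
|\log(d/x)|\le2^{-\lfloor L^{1/3}/\log^4L\rfloor}.
\]
\end{proposition}

\begin{proof}
Use Proposition \ref{prop:digits} with $\varphi=\log$ and $k=\lfloor L^{1/3}/\log^4L\rfloor$. Let $K$ be the product of all the elements of all its pairs, and let $K_t$ be the product of $A_t$. Then $K_t$ divides $K$. Each pair contributes a divisor of $y!$, so $K$ divides $L'!$ for some $L'=O(ky)=O(L/\log^3L)$.

Hence $K\le e^L$, and $L!/K$ is an integer divisible by a power of two larger than $L$. Its other prime factors are at most $L$, so its consecutive divisors have ratio at most $2$. Since $1\le x/K_0\le L!/K$, one of these divisors $d_0$ satisfies $t=\log(x/(K_0d_0))\in[0,\log2]$. Take $d=d_0K_t$.
\end{proof}

The method of Theorem \ref{thm:count}, which counts prime exponents instead of distributions, also applies to multinomial coefficients. They count the samples that produce given multiplicities. Let $\mathcal M(M)$ be the number of their distinct values with upper entry $M$. Conjectures 15 and 18 of \cite{AKZ} predict that $\log\mathcal M(M)/\sqrt M$ has a positive limit. The limit is in fact zero.

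\begin{proposition}
$\log\mathcal M(M)=\Theta(\sqrt{M/\log M})$.
\end{proposition}

\begin{proof}
By Theorem 1 of \cite{AKZ}, $\mathcal M(M)$ is at least the number of partitions of $M$ into primes, which gives the lower bound.

By Legendre's formula, the exponent of $p$ in $\prod a_i!$ is non-increasing in $p$ and at most $M/(p-1)$. The exponents of the primes up to $2M^{1/3}$ can be chosen in $\exp(O(M^{1/3}\log M))$ ways. Put $s=\sqrt{M/\log M}$, and cover the other primes by intervals $(X,2X]$, where $X=2^i\sqrt{M\log M}\ge M^{1/3}$ and $i\in\mathbb Z$. Such an interval contains $u=O(2^is)$ primes, whose exponents are at most $v=\lfloor2M/X\rfloor=O(2^{-i}s)$. They can be chosen in at most $\binom{u+v}u$ ways, and
\[
\log\binom{u+v}{u}=O\big(\min(u^{3/4}v^{1/4},u^{1/4}v^{3/4})\big)=O(2^{-|i|/2}s).
\]
Summing over $i$ gives the upper bound.
\end{proof}

\section{Conclusion}

A common quantum makes the entropic divergence bounded, and it leaves the divergence a resolution far finer than the quantum itself. For every distribution without heavy cells, the normalized divergence fills the interior of $[0,1]$ up to stretched-exponentially small gaps. This confirms the behaviour suggested by the experiments of \cite{Bonnici}, and separates the divergence from the Jaccard distance, which has at most $M-n+1$ outcomes. The results are asymptotic, and they give no numerical bound at the small sizes used in those experiments.

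When both distributions vary, the logarithm of the largest gap is now known, up to powers of $\log M$, for $\log^7M\le n\le M^{1/3}$. For more cells, the exponent of $M$ is only shown to lie between $1/3$ and $1/2$, and between $1/5$ and $1/2$ for the uniform reference. The number of outcomes suggests that $1/2$ is the true exponent once $n\ge\sqrt M$. This remains open.

\begin{thebibliography}{99}

\bibitem{AKZ} G. E. Andrews, A. Knopfmacher and B. Zimmermann. On the number of distinct multinomial coefficients. \emph{J. Number Theory} 118 (2006), 15--30. Numbering as in arXiv:math/0509470.

\bibitem{BH} D. Berend and J. E. Harmse. Gaps between consecutive divisors of factorials. \emph{Ann. Inst. Fourier} 43 (1993), 569--583.

\bibitem{BP} A. Bloch and G. P\'olya. On the roots of certain algebraic equations. \emph{Proc. London Math. Soc.} 33 (1932), 102--114.

\bibitem{Bonnici} V. Bonnici. Kullback-Leibler divergence between quantum distributions, and its upper-bound. arXiv:2008.05932, 2020.

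\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79 (1999), 22--46.

\bibitem{ES} F. Eisenbrand and G. Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34 (2006), 564--568.

\bibitem{ER} P. Erd\H os and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35 (1960), 85--90.

\bibitem{ErSa} P. Erd\H os and A. S\'ark\"ozy. Arithmetic progressions in subset sums. \emph{Discrete Math.} 102 (1992), 249--264.

\bibitem{FL} J. B. Friedlander and J. C. Lagarias. On the distribution in short intervals of integers having no large prime factor. \emph{J. Number Theory} 25 (1987), 249--273.

\bibitem{HR} G. H. Hardy and S. Ramanujan. Asymptotic formulae for the distribution of integers of various types. \emph{Proc. London Math. Soc.} 16 (1917), 112--132.

\bibitem{Hughes} S. D. Hughes. Sums of distinct divisors of factorials. arXiv:2609.10902, 2026.

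\bibitem{KL} S. Kullback and R. A. Leibler. On information and sufficiency. \emph{Ann. Math. Statist.} 22 (1951), 79--86.

\bibitem{MR} B. K. Moon and N. A. Rosenberg. Integer sequences for diversity statistics. \emph{J. Integer Seq.} 29 (2026), Article 26.1.5.

\bibitem{OEIS} The On-Line Encyclopedia of Integer Sequences, entry A383683.

\bibitem{OpenAI} OpenAI. The quasi-Riemann hypothesis: a zero-free half-plane $\Re s>7/8$. Preprint, github.com/openai/math, 2026.

\end{thebibliography}

\end{document}
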